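# Trading Recall for δ: The Cost of Record Suppression in Private Record Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private record linkage (DPRL), introduced by He, Machanavajjhala, Flynn and Srivastava, reveals the matching records of two databases while hiding each non-matching one. Their protocol pads every bin of a blocking scheme with $\Theta(\ln(1/\delta)/\epsilon)$ dummies. They also show that earlier protocols, which suppress records as well as add them, are not private. We ask whether suppression can be made private, and how much it saves.

We give a suppressing protocol that reaches any constant recall below 1, even with $\delta=0$. A bin with $\mu$ matches costs as much as if it were padded with $O((1+\min\{\mu,\ln(1/\delta)\})/\epsilon)$ dummies, and we prove a matching lower bound. The protocol enlarges a bin as matches are revealed, and this feedback is essential. Without it, pure privacy forces large bins to grow by a factor that we determine exactly. Near full recall this factor is $\exp((1+o(1))\pi/\sqrt{2\epsilon})$ as $\epsilon\to0$, compared with $\Theta(1/\epsilon)$ with feedback.

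## 1 Introduction

Two hospitals that want to find their common patients cannot afford to compare every pair of records cryptographically. Instead they hash the records into bins and compare only within a bin. Bin sizes are sensitive, so each hospital disguises them, either by adding dummy records or by suppressing real ones.

He et al. [1] formalized privacy for this task and found that the two disguises behave differently. Their Laplace Protocol only adds dummies, and it is private. Its variant with two-sided noise is not, because the chance that a matching record survives depends on how many non-matching records compete with it. Giving up suppression has a price, however: $\delta$ must be positive, and even an empty bin costs $\Theta(\ln^2(1/\delta)/\epsilon^2)$ comparisons.

Blocking already loses some matches, so a further small loss is often acceptable. This suggests our question: *if a protocol may miss a small fraction of the matches, can it suppress records privately, and how many secure comparisons does it then need?* We make the following contributions.

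- We design Match & Grow (MG), which satisfies DPRL for every $\delta\ge0$. For fixed $\epsilon$ and recall, its cost is linear in the non-private cost, the number of records and the number of bins, uniformly in $\delta$ (Theorems 2–4). (§4)
- We prove that MG is optimal up to a constant factor, for all bin sizes and all numbers of one-to-one matches, among protocols that use the matching rule as a black box (Theorem 5). (§4.5)
- We find the exact padding factor of purely private protocols that fix their bins before comparing anything (Theorem 6). It is exponential in $1/\sqrt\epsilon$. Reacting to the revealed output, a heuristic optimization in [1], therefore saves a factor superpolynomial in $1/\epsilon$. (§5)

## 2 Problem Setting & Statement

### 2.1 Linkage with a Given Blocking

Semi-honest parties Alice and Bob hold databases $D_A$ and $D_B$ of at most $n$ records each. A *matching rule* says which pairs $(a,b)$ match. A public blocking function sends each record to one of $k\ge2$ bins, each with an unlimited supply of possible records. Party $P\in\{A,B\}$ has $n_i^P$ records in bin $i$, of which $\mu_i^P$ have a match in that bin.

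In a *comparison protocol* the parties may exchange any messages, but they access the rule in only two ways.

1. *Secure comparison.* A bin is named publicly, and each party secretly supplies either one of its records from that bin or a dummy. If the two match, the pair is output to both parties. Otherwise both see $\bot$.
2. *Plain evaluation.* A party tests one of its own records against a record that has already been output.

Only pairs confirmed in one of these ways are output. We require three properties, for every matching rule.

- *Correctness.* The protocol has **recall** $r$ if each matching pair that shares a bin is output with probability at least $r$.
- *Privacy.* Write $P\preceq_{\epsilon,\delta}Q$ if $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. Given $D_A$, the databases $D_B$ and $D_B-b+b'$ are **neighbors** if neither $b$ nor $b'$ matches a record of $D_A$. The protocol is **$(\epsilon,\delta)$-DPRL** [1] if Alice's views on neighbors always satisfy $\preceq_{\epsilon,\delta}$, and likewise for Bob's views.
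- *Efficiency.* The **cost** is the number of secure comparisons.

We treat comparisons as ideal. A cryptographic implementation adds a negligible term to $\delta$.

**Problem 1.** Given $\epsilon>0$, $\delta\ge0$ and $r<1$, find the least expected cost of an $(\epsilon,\delta)$-DPRL comparison protocol with recall $r$.

The answer is expressed through
$$u_i^P=\frac{1+\min\{\mu_i^P,\ln(1/\delta)\}}{\epsilon},\qquad \ln(1/0)=\infty .$$

### 2.2 Prior Work

| Method | DPRL | Allows $\delta=0$ | Order of the cost of bin $i$ |
|---|---|---|---|
| LP-2 | ✗ | – | $\prod_P(n_i^P+1/\epsilon)$ |
| LP | ✓ | ✗ | $\prod_P(n_i^P+\ln(1/\delta)/\epsilon)$ |
| MG (this paper) | ✓ | ✓ | $\prod_P(n_i^P+u_i^P)$ |

*Table 1: Costs for $\epsilon\le1$ and constant recall.*

**Two-sided noise (LP-2).** The protocols of [2, 3, 4] add zero-mean noise to each bin size and drop random records when the noise is negative. He et al. [1] show that this violates DPRL.

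**One-sided noise (LP).** The Laplace Protocol [1] shifts the noise upward and never drops a record. Case et al. [5] study such padding in general and explain why it needs $\delta>0$.

**Locally private blocking.** He et al. [1] also randomize the bin of each record. This needs no $\delta$, but their construction saves only a constant factor over comparing all pairs.

## 3 Privacy in One Direction

A neighboring step makes one bin grow and another shrink. We first show that only growth needs attention. Let $\mathrm{Geo}(\gamma)$ take the value $j\ge0$ with probability $g_j=(1-e^{-\gamma})e^{-\gamma j}$. Its mean is at most $1/\gamma$.

**Lemma 1.** *Suppose the bins are processed independently, and Bob's procedure for a bin takes a virtual size $x$ that is at least its true size. Fix Alice's input and coins and Bob's matching records. Suppose the law $V_x$ of Alice's view of the bin then depends only on $x$, and $V_x\preceq_{\epsilon',\delta}V_{x+1}$ for all $x$. If Bob sets $x$ to the true size plus $\mathrm{Geo}(\gamma)$, he obtains $(\epsilon'+\gamma,\delta)$-DPRL.*

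*Proof.* At true size $y$ the view has law $P_y=\sum_jg_jV_{y+j}$. Averaging the hypothesis gives $P_y\preceq_{\epsilon',\delta}P_{y+1}$. Since $g_j=e^\gamma g_{j+1}$, we also have $P_{y+1}\preceq_{\gamma,0}P_y$. Apply the first relation from $D_B$ to $D_B+b'$, and the second from $D_B+b'$ to $D_B+b'-b$. ∎

Both of our protocols use a public estimate $N=\max\{N_0,\ x+\tau-\mathrm{Geo}(\gamma)\}$, for integers $N_0,\tau\ge0$. From $g_j=e^\gamma g_{j+1}$ we get
$$\mathrm{Law}(N\mid x)\preceq_{\gamma,0}\mathrm{Law}(N\mid x+1),\qquad \Pr[N<x]\le e^{-\gamma\tau}.\tag{1}$$

## 4 The Match & Grow Protocol (MG)

### 4.1 Algorithm Description

When a bin of size $x$ overflows its capacity, each revealed record leaks about $1/x$ nats about the overflow. MG raises the capacity by $c=\Theta(1/\epsilon)$ for every revealed record. Any overflow thus ends after about $x/c$ revelations, having leaked $O(\epsilon)$.

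For $0<\epsilon\le1$, $0\le\delta<1$ and target recall $1-\beta$, set
$$\gamma=\tfrac\epsilon3,\quad c=\lceil 2/\gamma\rceil+1,\quad \tau=\lceil\ln(3/\beta)/\gamma\rceil,\quad R=\lceil c^2\ln(3/\beta)\rceil,\quad L=\lceil\ln(1/\delta)\rceil .$$

> **Algorithm 1: Match & Grow** (each party, independently in each bin)
>
> 1. Set $x$ to the number of own records plus $\mathrm{Geo}(\gamma)$. Announce $N=\max\{0,x+\tau-\mathrm{Geo}(\gamma)\}$.
> 2. Repeat for $R$ rounds:
>    - (a) Let $j$ be the number of own records output so far. Set $h=\lceil N/c\rceil+1+\min\{j,L\}$ and $K=\max\{x,ch\}$.
>    - (b) Pad the own records not yet output with dummies to length $K$. Shuffle them and submit the first $h$.
>    - (c) Securely compare all pairs from the two submitted lists.
>    - (d) Evaluate every newly output record of the other party against all own records in the bin, and output the matches in sorted order. Continue until nothing new appears.

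The batch size $h$ is public, while $x$ and $K$ are secret. Step (d) is the greedy match & clean step of [1].

### 4.2 Correctness Analysis

**Theorem 2.** *MG has recall $1-\beta$.*

*Proof.* By (1), both parties have $N\ge x$ except with probability $2\beta/3$. In that case $K=ch$ in every round. If a matching pair has not been output when a round begins, then by step (d) neither of its records has. Both are then submitted with probability $1/c^2$. The pair is therefore missed with probability at most $e^{-R/c^2}\le\beta/3$. ∎

### 4.3 Privacy Analysis

**Theorem 3.** *MG satisfies $(\epsilon,\delta)$-DPRL, including when $\delta=0$.*

*Proof.* By symmetry it suffices to protect Bob. Fix Alice's input and coins, and consider one bin. Her view before a round determines $h$ and her own batch. With Bob's matching records fixed, it also determines the set $U$ of his remaining records that match something in her batch. Put $w=|U|$.

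In the round she learns which of Bob's $h$ positions hold which members of $U$. The messages of step (d) are determined by this pattern and the matching records. Write $(a)_b=a(a-1)\cdots(a-b+1)$. A specified pattern showing $v$ members of $U$ has probability
$$\pi_K=\frac{(K-w)_{h-v}}{(K)_h}.$$
Thus the non-matching records affect the view only through $x$. If $\pi_K>0$, then $w\ge v$ gives
$$\frac{\pi_K}{\pi_{K+1}}=\Big(1-\frac{h-v}{K+1-w}\Big)\frac{K+1}{K+1-h}\le\Big(1-\frac{h-v}{K+1-v}\Big)\frac{K+1}{K+1-h}=\frac{K+1}{K+1-v}.\tag{2}$$

Now compare virtual sizes $x$ and $x+1$. Call a view *bad* if $N+cL\le x$. Under $x$, bad views have probability at most $e^{-\gamma cL}\le\delta$. There are none when $\delta=0$.

Fix a view that is not bad, and call a round *tight* if $ch\le x$. In any other round, $K=ch$ under both sizes, so the round contributes a likelihood ratio of 1. In a tight round, $K$ equals $x$ and $x+1$ respectively. Also $j<L$ in a tight round, since otherwise $ch\ge N+cL>x$. Hence $j<h\le x/c$.

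So fewer than $x/c$ of Bob's records are output before the last tight round, and at most $x/c$ are shown in its step (c). The values of $v$ over the tight rounds therefore sum to at most $2x/c$. By (2), these rounds contribute a ratio of at most
$$\exp\Big(\sum\frac{v}{x+1-v}\Big)\le\exp\Big(\frac{2x/c}{x-x/c}\Big)=e^{2/(c-1)}\le e^\gamma .$$
Together with (1), this gives $V_x\preceq_{2\gamma,\delta}V_{x+1}$. Lemma 1 completes the proof. ∎

### 4.4 Efficiency Analysis

**Theorem 4.** *The expected cost of MG is at most*
$$2\ln(3/\beta)\sum_i\prod_{P\in\{A,B\}}\Big(n_i^P+O\big(u_i^P+\ln(3/\beta)/\epsilon\big)\Big).$$

*Proof.* In every round, $ch\le x+\tau+c(2+\min\{\mu_i^P,L\})$. The two parties' values of $x$ are independent, with means at most $n_i^P+1/\gamma$. There are $R\le2c^2\ln(3/\beta)$ rounds. ∎

Since $\mu_i^P\le n_i^P$, the cost at constant recall is $O(\epsilon^{-2}(\sum_in_i^An_i^B+n+k))$ for every $\delta$. On $\Theta(n)$ bins of constant size, MG costs $O(n/\epsilon^2)$ with $\delta=0$, whereas LP costs $\Theta(n\ln^2(1/\delta)/\epsilon^2)$.

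### 4.5 Optimality

One might hope to recover the cost of LP-2, which does not depend on the number of matches. The next theorem rules this out. Its inputs have $\mu_i^A=\mu_i^B$, so we drop the superscripts on $\mu_i$ and $u_i$.

**Theorem 5.** *Let $\epsilon\le1$ and $\delta\le(\epsilon/100)^2$. Consider an $(\epsilon,\delta)$-DPRL comparison protocol with recall $1/2$. For all bins but one, prescribe any sizes $n_i^A,n_i^B$ and any $\mu_i\le\min\{n_i^A,n_i^B\}$. In the remaining spare bin, give each party $\lceil\max_iu_i\rceil$ non-matching records. Then on some input with these sizes, whose matches are $\mu_i$ disjoint pairs in each bin $i$, the expected cost is*
$$\Omega\Big(\sum_i(n_i^A+u_i)(n_i^B+u_i)\Big).$$
*The implied constant is absolute.*

The proof is in Appendix A. It also shows that lowering the recall is necessary: with recall exactly 1, an empty bin can still cost $\Omega(\ln^2(1/\delta)/\epsilon^2)$.

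## 5 One-Shot Protocols

LP and LP-2 fix the contents of their bins in advance. We now determine what private suppression costs under this restriction.

In a **one-shot protocol**, each party uses only its own database and coins to choose, for every bin, a capacity $s$ and a set $S$ of at most $s$ of its records in that bin. Choices in different bins may be correlated. The party announces $s$, pads $S$ to size $s$ and shuffles it. All pairs in corresponding bins are then compared.

The protocol has **retention** $r$ if every record is kept with probability at least $r$. Recall $r$ requires retention $r$, and retention $r$ gives recall $r^2$.

Let $\mathrm{KL}(p\|\theta)$ be the binary relative entropy in nats, and let $\rho=1-e^{-\epsilon}$. For $\rho<\theta<1$ we have $\mathrm{KL}(0\|\theta)>\epsilon$. So there is a unique $p(\theta)\in(0,\theta)$ with $\mathrm{KL}(p(\theta)\|\theta)=\epsilon$. Define
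$$\sigma_\epsilon(r)=\begin{cases}r,&0\le r\le\rho,\\[4pt] \rho\,\exp\displaystyle\int_\rho^r\frac{d\theta}{\theta-p(\theta)},&\rho<r\le1.\end{cases}$$

**Theorem 6.** *Fix $\epsilon>0$, $0<r<1$ and $\eta>0$. There is a constant $C$ with the following properties.*

*(a) Let $x\ge C$, $n\ge Cx$ and $\delta\le e^{-Cx}$. Take any $(\epsilon,\delta)$-DPRL one-shot protocol with retention $r$, either party and any bin. Some database of size $n$ with $x$ records in that bin has $\mathbb E[s]\ge(\sigma_\epsilon(r)-\eta)x$.*

*(b) Some $(\epsilon,0)$-DPRL one-shot protocol with retention $r$ has $\mathbb E[s]\le(\sigma_\epsilon(r)+\eta)x+C$ for every bin, where $x$ is its size.*

The proof is in Appendix B, and the idea is as follows. Imagine adding records to a bin one at a time while its capacity stays fixed. If a fraction $\theta$ of the bin is currently kept, keeping the new records at rate $p$ costs $\mathrm{KL}(p\|\theta)$ in privacy per record. So the number kept must go on growing at rate $p(\theta)$ until $\theta$ has fallen to $\rho$. The capacity has to accommodate all of this growth.

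**Lemma 7.** *The function $\sigma_\epsilon$ is finite, continuous, increasing and convex on $[0,1]$, and it is continuous in $\epsilon$. For fixed $0<r\le1$, as $\epsilon\to0$,*
$$\ln\sigma_\epsilon(r)\sim\sqrt{2/\epsilon}\,\arcsin\sqrt r .$$
*In particular, $\ln\sigma_\epsilon(1)\sim\pi/\sqrt{2\epsilon}$.*

*Proof.* The inequality $\mathrm{KL}(p\|\theta)\le(\theta-p)^2/(\theta(1-\theta))$ gives $\sqrt\epsilon/(\theta-p(\theta))\le(\theta(1-\theta))^{-1/2}$. This bound is integrable, which yields finiteness and both continuity claims.

For $p<\theta$, the relative entropy increases in $\theta$ and decreases in $p$, so $p'>0$. Hence $\sigma''=\sigma p'/(\theta-p)^2>0$ on $(\rho,1)$. Both one-sided derivatives at $\rho$ equal 1, so $\sigma$ is increasing and convex.

For fixed $\theta$, Taylor expansion gives $\sqrt\epsilon/(\theta-p(\theta))\to(2\theta(1-\theta))^{-1/2}$. The asymptotic formula follows from dominated convergence and $\sqrt\epsilon\ln\rho\to0$. ∎

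**Corollary 8.** *Fix a recall $r\in[1/2,1)$, let $\delta=0$, and let $\epsilon$ be small. Consider a bin with $x$ records per party, where $x$ and $n/x$ are large in terms of $\epsilon$. Its optimal worst-case cost is $\Theta(x^2/\epsilon^2)$ for comparison protocols, and $x^2e^{\Theta(1/\sqrt\epsilon)}$ for one-shot protocols.*

*Proof.* The first claim follows from the per-bin bounds in the proofs of Theorems 4 and 5, with $\mu=x$. For the second, the parties' capacities are independent. Apply Theorem 6(a) with retention $r$, Theorem 6(b) with retention $\sqrt r$, and Lemma 7. ∎

## 6 Related Work

Groce et al. [6] use differentially private bin sizes to speed up set intersection, and Wu et al. [7] add fairness and cost constraints to LP. Another approach moves the blocking itself inside the cryptography [8]. Our lower bounds do not apply to that approach.

Padding with dummies and then serving a random subset, as in step (b) of MG, comes from the private resource allocators of Angel et al. [9], refined by Chen et al. [10]. What MG adds is a capacity driven by the revealed matches. The rate $1-e^{-\epsilon}$ at which true records can be sampled privately appears in one-sided differential privacy [11]. It is the end of the linear part of $\sigma_\epsilon$.

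One-shot padding is closely related to allocating identical goods under joint differential privacy [12, 13]. Huang and Zhu [14] obtain nearly optimal allocations that respect the supply with high probability. A bin, in contrast, can never hold more than its capacity, and this hard constraint drives Theorem 6(a). We know of no earlier appearance of $\sigma_\epsilon$ or of its growth rate.

## 7 Conclusion

Records can be suppressed without violating DPRL. Doing so replaces the $\ln(1/\delta)$ in the padding of a bin by the smaller of $\ln(1/\delta)$ and the number of matches, and this is optimal for comparison protocols. Pure privacy is also possible in one shot, at the much higher price $\sigma_\epsilon$. Our results are theoretical. We have not tuned the constants of MG or measured the $\delta$ at which it overtakes LP. The trade-off between one batch of comparisons and the $O(\epsilon^{-2})$ batches of MG remains open.

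## Appendix A: Theorem 5 (Optimality of MG)

*The random input.* We build the bins independently and omit the index $i$. If $\mu=0$, put $d=\lceil1/(2\epsilon)\rceil$. Otherwise put
$$j=\lceil\mu/4\rceil,\qquad d=\big\lfloor\min\{j,\tfrac12\ln(1/\delta)\}/(2\epsilon)\big\rfloor .$$
In both cases $d\le\lceil u\rceil$. Let $A=n^A+d$ and $B=n^B+d$. Then $A=\Omega(n^A+u)$ and $B=\Omega(n^B+u)$. When $\mu\ge1$, this uses $d+1\ge u/16$ and $n^A,n^B\ge1$.

Fix pools of $A$ and $B$ records that hash to the bin. Let the rule be a uniformly random matching of size $\mu$ between the pools. Each party receives its pool minus $d$ unmatched records. By linearity of expectation, it suffices to show that the number $Z$ of comparisons naming this bin has $\mathbb E[Z]=\Omega(AB)$, conditional on the other bins.

*Filling the bin.* In the *filled* input, each party swaps $d$ fixed records of the spare bin for its $d$ missing pool records. The filled databases do not depend on the matching. Write $\Pr'$ for probabilities on this input. Filling takes $2d$ neighboring steps, and both parties see $Z$ and the output. So every event $E$ about these satisfies
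$$\Pr[E]\le e^{2\epsilon d}\big(\Pr{}'[E]+\delta/\epsilon\big),\tag{3}$$
and the same holds with $\Pr$ and $\Pr'$ exchanged. Note that $\delta/\epsilon\le\sqrt\delta/100\le10^{-4}$.

*The case $\mu\ge1$.* Let $T=AB/2000$. Let $E$ be the event that $Z\le T$ and at least $j$ pairs of the bin are output. Since the matching is one-to-one, plain evaluations find no new pairs, and their answers are implied by earlier outputs.

Fix all coins on the filled input. Consider the indices, among this bin's comparisons, of the first $j$ that find a new pair. These indices determine the run up to the last of them, and so they name $j$ specific disjoint pairs. Those pairs all belong to the matching with probability $(\mu)_j/((A)_j(B)_j)$. Using $\mu\le4j$ and $j-1\le\min\{A,B\}/4$, a union bound over the indices gives
$$\Pr{}'[E]\le\Big(\frac{eT}{j}\Big)^j\Big(\frac{4j}{(3/4)^2AB}\Big)^j\le100^{-j}.$$
By (3) and the choice of $d$, we have $\Pr[E]\le(e/100)^j+1/100<0.04$. Recall $1/2$ implies that at least $\mu/4$ pairs are output with probability at least $1/3$. Hence $\Pr[Z>T]>1/4$.

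*The case $\mu=0$.* Let $T=AB/4$. On the filled input, alter the rule so that one uniformly random pair from the pools matches. The run is unchanged until that pair is compared, so recall $1/2$ gives $1/2\le\Pr'[Z>T]+T/(AB)$. Since $2\epsilon d\le3$, the reverse form of (3) gives $\Pr[Z>T]\ge e^{-3}/4-10^{-4}>0.01$. ∎

*Recall 1.* Take an empty bin, let $d=\lfloor\ln(1/\delta)/(4\epsilon)\rfloor$ with $\delta>0$, and give each party $d$ spare records. A protocol with recall 1 must compare all $d^2$ pairs of the filled bin. Then (3) gives $\Pr[Z<d^2]\le1/100$.

## Appendix B: Theorem 6 (One-Shot Padding)

### B.1 The Critical Curve

Write $\sigma=\sigma_\epsilon$, let $H$ be the binary entropy in nats, and let $\operatorname{logit}z=\ln(z/(1-z))$. Fix $\rho<\theta_1<\theta_0<1$. For a starting size $x$, let $G$ solve
$$G(x)=\theta_0x,\qquad G'(t)=p(G(t)/t).$$
The ratio $\theta(t)=G(t)/t$ satisfies $t\theta'=p(\theta)-\theta<0$. It reaches $\theta_1$ at $t=\lambda x$, where $\lambda=\sigma(\theta_0)/\sigma(\theta_1)$. On $[x,\lambda x]$ the function $G$ is increasing and concave, and
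$$G(\lambda x)=\frac{\theta_1}{\sigma(\theta_1)}\,\sigma(\theta_0)\,x.\tag{4}$$
The factor $\theta_1/\sigma(\theta_1)$ is at most 1 and tends to 1 as $\theta_1\downarrow\rho$. Differentiation gives
$$\frac{d}{dt}\,tH(\theta(t))=-G'\ln\theta-(1-G')\ln(1-\theta)=H(G')+\epsilon.\tag{5}$$

Put $X=\lfloor\lambda x\rfloor$, and $p_t=G(t+1)-G(t)$ for integers $x\le t<X$. The $p_t$ are non-increasing and lie in $[p(\theta_1),p(\theta_0)]\subset(0,1)$. Implied constants below do not depend on $x$.

### B.2 Lower Bound

**Lemma 9.** *Fix $\theta_*>\theta_0$. For $x\le t\le X$ and $0\le J\le t$, let numbers $q_t(J)\ge0$ satisfy:*

1. *$\binom tJq_t(J)\le1$;*
2. *$q_X(J)=0$ for $J\ge G(X)$;*
3. *$q_t(J)\le e^\epsilon\big(q_{t+1}(J)+q_{t+1}(J+1)\big)+\delta'$ for $t<X$.*

*Then, for large $x$ and all $J\ge\theta_*x$, we have $\binom xJq_x(J)\le e^{-\Omega(x)}+\delta'e^{O(x)}$.*

*Proof.* Replace $q_t(J)$ by $\max\{0,q_t(J)-\delta'(2e^\epsilon+1)^{X-t}\}$. The new numbers satisfy the hypotheses with $\delta'=0$, and $\binom xJq_x(J)$ changes by at most $\delta'e^{O(x)}$. So assume $\delta'=0$ and $q_x(J)>0$.

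By hypothesis 3, there is a path starting at $J_x=J$, with steps $z_t=J_{t+1}-J_t\in\{0,1\}$, along which
$$q_{t+1}(J_{t+1})\ge e^{-\epsilon}p_t^{z_t}(1-p_t)^{1-z_t}q_t(J_t).\tag{6}$$
Let $y_t=J_t-G(t)$. Then $y_x\ge(\theta_*-\theta_0)x$, while $y_X<0$ by hypothesis 2. Let $T$ be the first time with $y_T<0$, so that $|y_T|\le1$.

Put $\ell_t=\operatorname{logit}p_t$. The logarithm of the factor in (6) is $-\epsilon-H(p_t)+(y_{t+1}-y_t)\ell_t$. Summation by parts gives
$$\sum_{t=x}^{T-1}(y_{t+1}-y_t)\ell_t=y_T\ell_{T-1}-y_x\ell_x+\sum_{t=x+1}^{T-1}y_t(\ell_{t-1}-\ell_t)\ge-y_x\ell_x-O(1).$$
Next, $G'$ is monotone and $H$ is Lipschitz on its range. So $\sum_tH(p_t)$ differs from $\int_x^TH(G')$ by $O(1)$. Summing the logarithms in (6) and using (5), we obtain
$$\ln q_T(J_T)+TH(\theta(T))\ge\ln q_x(J)+xH(\theta_0)-y_x\ell_x-O(1).$$
The left side is at most $O(\ln x)$. This follows from hypothesis 1, the bound $\binom T{J_T}\ge e^{TH(J_T/T)}/(T+1)$, and $|y_T|\le1$.

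Finally, concavity of $H$ gives $\ln\binom xJ\le xH(J/x)\le xH(\theta_0)-y_x\operatorname{logit}\theta_0$. Therefore
$$\ln\Big[\binom xJq_x(J)\Big]\le y_x(\ell_x-\operatorname{logit}\theta_0)+O(\ln x).$$
This is $-\Omega(x)$, because $p_x\le p(\theta_0)<\theta_0$. ∎

*Proof of Theorem 6(a).* Say the party is Bob. Take $X$ records that hash to the bin, and list them in uniformly random order as $b_1,\dots,b_X$. Let $D_t$ consist of $b_1,\dots,b_t$ and the first $n-t$ entries of a fixed list of records in another bin. This needs $n\ge X$, which holds for large $C$.

For $I\subseteq\{1,\dots,t\}$, consider the probability, on $D_t$, that $s<G(X)$ and $S=\{b_l:l\in I\}$. Because the order is random, it depends only on $J=|I|$. Call it $q_t(J)$. Hypotheses 1 and 2 of Lemma 9 are immediate.

For hypothesis 3, condition on the order. Give Alice one record, in the same bin, that matches exactly $b_1,\dots,b_t$. Bob's choices do not depend on the rule, and $D_t$ and $D_{t+1}$ are now neighbors. Alice keeps her record with probability at least $r$, independently of Bob. When she does, she sees $s$ and $S\cap\{b_1,\dots,b_t\}$. Applying DPRL and averaging over the order gives hypothesis 3 with $\delta'=\delta/r$.

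Fix $\theta_*\in(\rho,1]$. By (4), we can choose $\theta_0<\theta_*$ and $\theta_1$ so that $G(X)\ge(\sigma(\theta_*)-\eta/3)x$ for large $x$. For large $C$, summing Lemma 9 over $J$ shows that on $D_x$,
$$\Pr\big[\,|S|\ge\theta_*x\ \text{ and }\ s<(\sigma(\theta_*)-\eta/3)x\,\big]\le e^{-\Omega(x)}.$$
For $\theta_*\le\rho$ this event is empty, since $s\ge|S|$.

Apply this bound on a finite grid in $[0,1]$ between whose consecutive points $\sigma$ rises by at most $\eta/3$. With probability $1-o(1)$ we get $s/x\ge\sigma(|S|/x)-2\eta/3$. The function $\sigma$ is bounded, increasing and convex, and $\mathbb E|S|\ge rx$. Jensen's inequality gives $\mathbb E[s]\ge(\sigma(r)-\eta)x$ for large $x$. Some fixed order attains this average. ∎

### B.3 Upper Bound

**Lemma 10.** *Let $0<\epsilon_0<\epsilon_1$ and $0<\theta_0<1$. There are constants $Y,N_0$ such that for every integer $N\ge N_0$ there are distributions $w_t$ on $\{0,\dots,t\}$, for $t\ge N$, with these properties:*

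1. *every $w_t$ is supported on $J\le\sigma_{\epsilon_0}(\theta_0)N+Y$;*
2. *$w_N$ is supported on $J\ge\theta_0N-Y$;*
3. *$e^{-\epsilon_1}w_t(J)\le\frac{t+1-J}{t+1}\,w_{t+1}(J)+\frac{J+1}{t+1}\,w_{t+1}(J+1)$.*

*Proof.* If $\theta_0\le1-e^{-\epsilon_0}$, take $Y=1$ and let every $w_t$ be the point mass at $\lfloor\theta_0N\rfloor$.

Otherwise choose $\theta_1$ with $1-e^{-\epsilon_0}<\theta_1<\min\{\theta_0,1-e^{-\epsilon_1}\}$. Take the curve of §B.1 with parameter $\epsilon_0$ and starting size $N$. Fix $\zeta\in(0,1/2]$, independent of $N$, such that all $p_t$ and $\theta(t)$ lie in $[\zeta,1-\zeta]$. For a constant $W\ge2$, put
$$Y=2+W^2\zeta^{-1}\ln(1/\zeta),\qquad\psi(y)=e^{-y^2/(2W^2)}\,\mathbf 1[|y|\le Y].$$
For $t\le X$ let $w_t(J)=\psi(J-G(t))/Z_t$, where $Z_t$ normalizes the sum over the integers. For $t>X$ let $w_t=w_X$. For large $N$ the supports lie in $\{0,\dots,t\}$. Property 2 holds by construction, and property 1 follows from (4).

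For $t\ge X$ and large $N$, every $J$ in the support has $J/(t+1)\le\theta_1+Y/N\le1-e^{-\epsilon_1}$. The first term in property 3 then suffices.

For $t<X$, write $y=J-G(t)$, $\theta=\theta(t)$ and $p=p_t$. We may assume $|y|\le Y$. As $N\to\infty$, uniformly in $t$ and $J$, we have $\mathrm{KL}(p\|\theta)=\epsilon_0+o(1)$. The right side of property 3 is likewise $(1+o(1))\Psi/Z_{t+1}$, where
$$\Psi=(1-\theta)\psi(y-p)+\theta\,\psi(y+1-p).$$
There are three cases.

- If $|y|\le Y-1$, the weighted AM–GM inequality gives
$$\Psi\ge e^{-\mathrm{KL}(p\|\theta)}\psi(y-p)^{1-p}\psi(y+1-p)^p=e^{-\mathrm{KL}(p\|\theta)-p(1-p)/(2W^2)}\psi(y).$$
- If $y>Y-1$, then $\psi(y-p)/\psi(y)\ge e^{\zeta(Y-2)/W^2}=1/\zeta$, so $\Psi\ge\psi(y)$.
- If $y<1-Y$, the same bound holds using $\psi(y+1-p)$.

Since $\psi$ is unimodal with maximum 1, each $Z_t$ is within 1 of $\int\psi$, which is at least $W$. The right side of property 3 is therefore at least
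$$\frac{W-1}{W+1}\,e^{-\epsilon_0-1/(8W^2)-o(1)}\,w_t(J).$$
Choosing first $W$ and then $N_0$ large proves property 3. ∎

*Proof of Theorem 6(b).* By Lemma 7, choose $\theta_0\in(r,1)$ and $\epsilon_0<\epsilon_1<\epsilon$ with $\sigma_{\epsilon_0}(\theta_0)\le\sigma_\epsilon(r)+\eta$. Put $\gamma=(\epsilon-\epsilon_1)/2$. Each party treats a bin of size $x$ as follows.

1. Draw the virtual size $x'=x+\mathrm{Geo}(\gamma)$ and the estimate $N=\max\{N_0,x'+\tau-\mathrm{Geo}(\gamma)\}$.
2. Set $s=\lceil\sigma_{\epsilon_0}(\theta_0)N+Y\rceil$.
3. Pad the bin with dummies to $t=\max\{x',N\}$ items. Draw $J\sim w_t$ and keep a uniformly random set of $J$ items. The real ones among them form $S$.

Property 1 gives $|S|\le s$, and $\mathbb E[s]\le(\sigma_\epsilon(r)+\eta)x+O(1)$. By property 2 and (1), each record is kept with probability at least $(1-e^{-\gamma\tau})(\theta_0-Y/N_0)$. This exceeds $r$ for large constants $\tau$ and $N_0$.

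The other party's view of the bin is a randomized function of $N$ and the set of matching records kept. For fixed $N$, raising $x'$ by one either leaves $t$ unchanged or raises it by one. Dividing property 3 by $\binom tJ$ gives
$$\frac{w_t(J)}{\binom tJ}\le e^{\epsilon_1}\left(\frac{w_{t+1}(J)}{\binom{t+1}J}+\frac{w_{t+1}(J+1)}{\binom{t+1}{J+1}}\right).$$
The left side is the probability of keeping a specified $J$-subset of $t$ items. The bracket is the probability that, with $t+1$ items, exactly that subset of the first $t$ is kept. Together with (1), this gives $V_{x'}\preceq_{\epsilon_1+\gamma,0}V_{x'+1}$. Lemma 1 yields $(\epsilon,0)$-DPRL. ∎
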